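# A Short Proof of Asymptotic Normality for Matrix Autoregression with Vector Time Series Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the central limit theorem of Sun, Shang and Chen for the penalized maximum likelihood estimator of a matrix autoregression with auxiliary covariates. One inequality shows that the estimator exists and that the coefficients and the error covariance are jointly consistent. One exact linear equation for the estimation error then gives the limit law. The proof needs no preliminary convergence rate, profile likelihood or remainder estimate, and the parameter space is not assumed compact. We also repair the published covariance formula, which inverts a singular matrix when there is more than one autoregressive lag.

**Keywords:** Matrix Autoregressive Model, Penalized Maximum Likelihood, Asymptotic Normality, Stein's Loss

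## 1 Introduction

Observations on a spatial grid often depend both on their own past and on a few global indices. Sun et al. [2023] describe such data by the Matrix Auto-Regression with Auxiliary Covariates (MARAC). Their main result, Theorem 4.2.2, says that on a fixed grid the penalized maximum likelihood estimator is asymptotically normal. The difficulty is that the loss is not convex, the parameter space is not compact, and the information matrix is singular. We refer throughout to the May 2023 version of their paper. Its revision for *Statistica Sinica* also treats growing grids, which we do not consider.

Two lines of earlier work are relevant. The first concerns matrix and tensor autoregression without covariates or penalty. Chen et al. [2021, Theorem 4] obtain the limit law for one lag, and Li and Xiao [2021, Theorem 2] allow several lags and tensor data. Hecq et al. [2026, Proposition 2] allow non-Gaussian errors and add the limit law of the covariance estimator. Van der Sluis [2026] studies the likelihood estimator as a first stage for structural inference.

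The proof in Sun et al. [2023] builds on Chen et al. [2021] and has three stages:

1. The covariance estimator is shown to be consistent, using a profile likelihood and a curvature bound imported from Chen et al. [2021].
2. A second global argument, based on unrestricted least squares, gives the rate $T^{-1/2}$ for the coefficients.
3. Three families of score equations are expanded, and the rate is used to discard the remainders.

We replace the first stage by the inequality (8), which also handles the coefficients. We replace the third by the identity (10), which has no remainder. The second stage is then unnecessary. This comparison is with the 2023 proof; we have not examined in full the appendices of the other papers above or the supplement to the journal revision.

The second line of work is classical and supplies our ingredients. The discrepancy in (8) is Stein's loss [James and Stein, 1961], and deducing consistency from such a discrepancy is familiar in covariance structure analysis [Gill, 1976, Shapiro, 1984]. Linearizing the fitted values while leaving the Jacobian at the estimate is the standard argument for minimum distance estimators [Newey and McFadden, 1994, Section 3]. Completing a singular information matrix with constraint gradients goes back to Silvey [1959]. Our contribution is to combine these ideas through two observations. A single scalar bounds the residual covariance from below at all parameter values at once. Moreover, the mean and the normalization are both quadratic in the parameters, so both linearize exactly at one midpoint.

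Section 2 fixes the notation and the model, and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. Appendices A–C contain the complete proof, and Appendix D reconciles our covariance formula with the published one.

## 2 Method

### 2.1 Notation

Matrices and vectors are in boldface. We write $\otimes$ for the Kronecker product, $\mathbf{vec}$ for column stacking, $|\cdot|$ for the determinant, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ for the Frobenius inner product and norm. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order, and $\lambda_{\min},\lambda_{\max}$ are extreme eigenvalues. A star marks a true parameter value. Limits are taken as $T\to\infty$ with all dimensions and lag orders fixed.

### 2.2 The MARAC Model

Let $\mathbf X_t\in\mathbb R^{M\times N}$ and $\mathbf z_t\in\mathbb R^D$, and put $n=MN$ and $\mathbf x_t=\mathbf{vec}(\mathbf X_t)$. In vector form, the MARAC$(P,Q)$ model is

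$$
\mathbf x_t=\sum_{p=1}^P(\mathbf B_p^*\otimes\mathbf A_p^*)\mathbf x_{t-p}+\sum_{q=1}^Q\mathbf K\boldsymbol\gamma_q^*\mathbf z_{t-q}+\mathbf e_t,
\qquad \mathbf e_t\overset{\text{i.i.d.}}{\sim}\mathcal N(\mathbf 0,\boldsymbol\Sigma^*). \tag{1}
$$

Here $\mathbf A_p^*$ is $M\times M$, $\mathbf B_p^*$ is $N\times N$ and $\boldsymbol\gamma_q^*$ is $n\times D$. The matrix $\mathbf K$ is the Gram matrix of a reproducing kernel on the grid, and the columns of $\mathbf K\boldsymbol\gamma_q^*$ are the grid values of the functional coefficients. The covariance is *separable*: $\boldsymbol\Sigma^*=\boldsymbol\Sigma_c^*\otimes\boldsymbol\Sigma_r^*$ with positive definite factors of sizes $N$ and $M$.

Let $\boldsymbol\theta$ stack all the $\mathbf{vec}(\mathbf A_p)$, then all the $\mathbf{vec}(\mathbf B_p^\top)$, then all the $\mathbf{vec}(\boldsymbol\gamma_q)$. This is the ordering used by Sun et al. [2023]. Define

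$$
\begin{aligned}
\boldsymbol\Phi(\boldsymbol\theta)&=[\mathbf B_1\otimes\mathbf A_1:\dots:\mathbf B_P\otimes\mathbf A_P:\mathbf K\boldsymbol\gamma_1:\dots:\mathbf K\boldsymbol\gamma_Q],\\
\mathbf w_t&=[\mathbf x_{t-1}^\top,\dots,\mathbf x_{t-P}^\top,\mathbf z_{t-1}^\top,\dots,\mathbf z_{t-Q}^\top]^\top .
\end{aligned}
$$

Then (1) reads $\mathbf x_t=\boldsymbol\Phi(\boldsymbol\theta^*)\mathbf w_t+\mathbf e_t$.

## 3 Model Estimation

The estimator minimizes the Gaussian negative log-likelihood plus a penalty on the squared kernel norms of the functional coefficients. The likelihood depends only on grid values. Among functions with grid values $\mathbf K\mathbf a$, the combination of kernel sections with weights $\mathbf a$ has the least squared norm, namely $\mathbf a^\top\mathbf K\mathbf a$. Indeed, any other such function differs from it by a function that vanishes on the grid and is therefore orthogonal to those sections. The problem is thus to minimize

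$$
\mathrm L(\boldsymbol\theta,\boldsymbol\Sigma)=\frac12\log|\boldsymbol\Sigma|+\frac1{2T}\sum_{t=1}^T\mathbf r_t^\top\boldsymbol\Sigma^{-1}\mathbf r_t+\frac\lambda2\boldsymbol\theta^\top\widetilde{\mathbf K}\boldsymbol\theta,
\qquad \mathbf r_t=\mathbf x_t-\boldsymbol\Phi(\boldsymbol\theta)\mathbf w_t, \tag{2}
$$

over all $\boldsymbol\theta$ and all separable $\boldsymbol\Sigma$. Here $\lambda\ge0$ and $\widetilde{\mathbf K}=\mathrm{diag}(\mathbf O,\mathbf I_{QD}\otimes\mathbf K)$.

The loss depends on $(\mathbf A_p,\mathbf B_p)$ only through $\mathbf B_p\otimes\mathbf A_p$. Hence every $\boldsymbol\theta$ can be replaced, without changing the loss, by a point of the closed set

$$
\mathbb M=\{\boldsymbol\theta:\ \|\mathbf A_p\|_{\mathrm F}=1\text{ and }\mathbf{tr}(\mathbf A_p)\ge0\text{ for all }p\}.
$$

We let $(\widehat{\boldsymbol\theta},\widehat{\boldsymbol\Sigma})$ be any measurable choice of global minimizer with $\widehat{\boldsymbol\theta}\in\mathbb M$, defined arbitrarily when no minimizer exists.

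## 4 Theoretical Analysis

### 4.1 Stationarity and Sample Moments

The first assumption spells out exogeneity and joint stationarity as these are understood in Sun et al. [2023, Section 4.1].

**Assumption 4.1.1** (Joint Stationarity)**.** *The covariates satisfy $\mathbf z_t=\sum_{j=1}^{\widetilde Q}\mathbf C_j\mathbf z_{t-j}+\boldsymbol\nu_t$. The $\boldsymbol\nu_t$ are independent and centered, have a common covariance and bounded fourth moments, and are independent of $\{\mathbf e_t\}$. The polynomials*

$$
\det\Big(\mathbf I_n-\sum_p(\mathbf B_p^*\otimes\mathbf A_p^*)y^p\Big),\qquad \det\Big(\mathbf I_D-\sum_j\mathbf C_jy^j\Big)
$$

*have no zero in the closed unit disk, and $(\mathbf x_t,\mathbf z_t)$ is the stationary solution.*

Put $\boldsymbol\Gamma=\mathbb E[\mathbf w_t\mathbf w_t^\top]$, and let $\boldsymbol\Gamma_z$ be its diagonal block for the lagged covariates.

**Assumption 4.1.2** (Identifiability)**.**

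*(i) $\|\mathbf A_p^*\|_{\mathrm F}=1$ and $\mathbf{tr}(\mathbf A_p^*)>0$ for all $p$.*

*(ii) If $Q\ge1$, then $\mathbf K$ and $\boldsymbol\Gamma_z$ are nonsingular. If $M\ge2$, then every $\mathbf B_p^*$ is nonzero.*

Part (i) is the normalization of Sun et al. [2023]. Part (ii) is implicit in their theorem, because the covariance formula is undefined without it (Remark 4.2.3).

The distribution of the data enters the proof only through the following routine facts, which do not involve the estimator.

**Lemma 4.1.3.** *Let $\mathbf u_t=[\mathbf e_t^\top,\mathbf w_t^\top]^\top$. Under Assumptions 4.1.1 and 4.1.2,*

$$
\mathbf U_T:=\frac1T\sum_{t=1}^T\mathbf u_t\mathbf u_t^\top\xrightarrow{p}\mathbf U:=\mathrm{diag}(\boldsymbol\Sigma^*,\boldsymbol\Gamma)\succ\mathbf O, \tag{3}
$$

$$
\mathbf s_T:=\frac1{\sqrt T}\sum_{t=1}^T\mathbf w_t\otimes\mathbf e_t\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Gamma\otimes\boldsymbol\Sigma^*). \tag{4}
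$$

The proof is in Appendix A.

### 4.2 Consistency and Asymptotic Normality

**Proposition 4.2.1.** *Suppose that Assumptions 4.1.1 and 4.1.2 hold and that $\lambda\to0$. Then (2) has a global minimizer with probability tending to one, and $(\widehat{\boldsymbol\theta},\widehat{\boldsymbol\Sigma})\xrightarrow{p}(\boldsymbol\theta^*,\boldsymbol\Sigma^*)$.*

The proof is in Appendix B. To state the limit law, let $\mathbf J(\boldsymbol\theta)$ be the Jacobian of $\mathbf{vec}\,\boldsymbol\Phi(\boldsymbol\theta)$, and put $\mathbf J_*=\mathbf J(\boldsymbol\theta^*)$. The Jacobian of the conditional mean $\boldsymbol\Phi(\boldsymbol\theta)\mathbf w_t$ at $\boldsymbol\theta^*$ is

$$
\mathbf W_t=(\mathbf w_t^\top\otimes\mathbf I_n)\mathbf J_*
=\Big[(\mathbf B_p^*\mathbf X_{t-p}^\top\otimes\mathbf I_M)_{p\le P}:(\mathbf I_N\otimes\mathbf A_p^*\mathbf X_{t-p})_{p\le P}:(\mathbf z_{t-q}^\top\otimes\mathbf K)_{q\le Q}\Big],
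$$

which is the matrix $\mathbf W_t$ of Sun et al. [2023]. Let $\boldsymbol\eta_p(\boldsymbol\theta)$ be obtained from $\boldsymbol\theta$ by setting every block except $\mathbf{vec}(\mathbf A_p)$ to zero, and write $\boldsymbol\eta_p=\boldsymbol\eta_p(\boldsymbol\theta^*)$. Define

$$
\mathbf V=\mathbb E[\mathbf W_t^\top\boldsymbol\Sigma^{*-1}\mathbf W_t]=\mathbf J_*^\top(\boldsymbol\Gamma\otimes\boldsymbol\Sigma^{*-1})\mathbf J_*,
\qquad
\mathbf H=\mathbf V+\sum_{p=1}^P\boldsymbol\eta_p\boldsymbol\eta_p^\top. \tag{5}
$$

**Theorem 4.2.2.** *Suppose that Assumptions 4.1.1 and 4.1.2 hold and that $\lambda=o(T^{-1/2})$. Then $\mathbf H$ is nonsingular and*

$$
\sqrt T(\widehat{\boldsymbol\theta}-\boldsymbol\theta^*)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf H^{-1}\mathbf V\mathbf H^{-1}). \tag{6}
$$

The proof is in Appendix C.

**Remark 4.2.3** (Relation to the Original Statement)**.** In place of $\mathbf H$, Sun et al. [2023] print $\mathbf H_{\mathrm o}=\mathbf V+\boldsymbol\eta\boldsymbol\eta^\top$ with $\boldsymbol\eta=\sum_p\boldsymbol\eta_p$. For $P=1$ the two matrices coincide. For $P\ge2$, the matrix $\mathbf H_{\mathrm o}$ is always singular, and one rank-one term per lag is needed, as in Li and Xiao [2021]. Appendix D proves this. It also shows that the printed formula equals the covariance in (6) when its inverse is read as a specific generalized inverse.

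Assumption 4.1.2(ii) loses no generality. Both $\mathbf H$ and $\mathbf H_{\mathrm o}$ are positive semidefinite and have $\boldsymbol\Gamma_z\otimes\mathbf K\boldsymbol\Sigma^{*-1}\mathbf K$ as a diagonal block. If $\mathbf B_p^*=\mathbf O$, both also have the diagonal block $\mathbf{vec}(\mathbf A_p^*)\mathbf{vec}(\mathbf A_p^*)^\top$. So neither is invertible when (ii) fails.

## 5 Conclusion

We have derived the fixed-grid limit law of the MARAC estimator, for all lag orders, from two sample moment limits, one inequality and one identity.

The argument gives a little more without additional work. Gaussianity is used only to bound fourth moments. The penalty weight may depend on the data, provided that $\sqrt T\lambda\xrightarrow{p}0$. If instead $\sqrt T\lambda\to\kappa\in(0,\infty)$, then (10) shifts the mean in (6) to $-\kappa\mathbf H^{-1}\widetilde{\mathbf K}\boldsymbol\theta^*$. This shift is nonzero whenever some $\boldsymbol\gamma_q^*$ is nonzero, so the condition on $\lambda$ cannot be relaxed to $O(T^{-1/2})$.

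Like the original theorem, ours concerns the solution of the minimization problem. It makes no claim that an alternating algorithm finds that solution.

## A Proof of Lemma 4.1.3

We use the following case of the martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1]. Let $(\xi_t,\mathcal F_t)$ be a martingale difference sequence with $\sup_t\mathbb E\xi_t^4<\infty$. If $T^{-1}\sum_{t\le T}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$ converges in probability to a constant $\sigma^2$, then $T^{-1/2}\sum_{t\le T}\xi_t\xrightarrow{d}\mathcal N(0,\sigma^2)$.

*Proof.* The pair $(\mathbf x_t,\mathbf z_t)$ is a vector autoregression driven by the independent vectors $\boldsymbol\epsilon_t=[\mathbf e_t^\top,\boldsymbol\nu_t^\top]^\top$. Its characteristic matrix polynomial is block triangular, so by Assumption 4.1.1 it is invertible on the closed unit disk. Hence

$$
\mathbf u_t=\sum_{j\ge0}\boldsymbol\Psi_j\boldsymbol\epsilon_{t-j},\qquad \|\boldsymbol\Psi_j\|_{\mathrm F}=O(\rho^j)\ \text{ for some }\rho<1.
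$$

In particular, $\mathbf u_t$ is bounded in $L^4$. The vector $\mathbf w_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(\boldsymbol\epsilon_s:s<t)$, and $\mathbf e_t$ is independent of $\mathcal F_{t-1}$. Thus $\mathbb E[\mathbf u_t\mathbf u_t^\top]=\mathbf U$.

Dropping the terms with $j\ge h$ changes $\mathbf u_t$ by $O(\rho^h)$ in $L^4$ and makes it independent of $\mathbf u_{t-h}$. By the Cauchy–Schwarz inequality, each entry of $\mathbf u_t\mathbf u_t^\top$ therefore has lag-$h$ covariance $O(\rho^h)$, uniformly in $t$. The entries of $\mathbf U_T$ then have variance $O(1/T)$, which gives the convergence in (3).

To see that $\boldsymbol\Gamma\succ\mathbf O$, consider $\mathbf a^\top\mathbf w_t$ with $\mathbf a\neq\mathbf 0$. If it involves only covariates, its variance is positive because $\boldsymbol\Gamma_z\succ\mathbf O$. Otherwise, let $p$ be the smallest lag at which $\mathbf x_{t-p}$ has a coefficient $\mathbf a_p\ne\mathbf 0$. Then $\mathbf a^\top\mathbf w_t$ equals $\mathbf a_p^\top\mathbf e_{t-p}$ plus an independent variable, so its variance is again positive.

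Finally, for a fixed vector $\mathbf b$, the variables $\xi_t=\mathbf b^\top(\mathbf w_t\otimes\mathbf e_t)$ are martingale differences. Their fourth moments are bounded because $\mathbf w_t$ and $\mathbf e_t$ are independent. By (3), the average of their conditional variances $\mathbf b^\top(\mathbf w_t\mathbf w_t^\top\otimes\boldsymbol\Sigma^*)\mathbf b$ converges in probability to $\mathbf b^\top(\boldsymbol\Gamma\otimes\boldsymbol\Sigma^*)\mathbf b$. The martingale theorem and the Cramér–Wold device give (4). □

## B Proof of Proposition 4.2.1

*Proof.* Let $c_T=\lambda_{\min}(\mathbf U^{-1/2}\mathbf U_T\mathbf U^{-1/2})$. Then $\mathbf U_T\succeq c_T\mathbf U$, and $c_T\xrightarrow{p}1$ by (3). We work on the event $c_T>0$.

Write $\boldsymbol\Delta=\boldsymbol\Phi(\boldsymbol\theta)-\boldsymbol\Phi(\boldsymbol\theta^*)$, so that $\mathbf r_t=[\mathbf I_n:-\boldsymbol\Delta]\mathbf u_t$. Simultaneously for all $\boldsymbol\theta$,

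$$
\frac1T\sum_t\mathbf r_t\mathbf r_t^\top\succeq c_T(\boldsymbol\Sigma^*+\boldsymbol\Delta\boldsymbol\Gamma\boldsymbol\Delta^\top). \tag{7}
$$

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $c_T\boldsymbol\Sigma^{*1/2}\boldsymbol\Sigma^{-1}\boldsymbol\Sigma^{*1/2}$, and put $f(\mu)=\mu-1-\log\mu\ge0$. Inserting (7) into (2) and dropping the nonnegative penalty gives

$$
2\mathrm L(\boldsymbol\theta,\boldsymbol\Sigma)-\log|c_T\boldsymbol\Sigma^*|-n\ \ge\ \sum_{i=1}^nf(\mu_i)+c_T\,\mathbf{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Delta\boldsymbol\Gamma\boldsymbol\Delta^\top). \tag{8}
$$

At the true parameter, the left side equals

$$
\varepsilon_T=\frac1T\sum_t\mathbf e_t^\top\boldsymbol\Sigma^{*-1}\mathbf e_t-n-n\log c_T+\lambda\boldsymbol\theta^{*\top}\widetilde{\mathbf K}\boldsymbol\theta^*\xrightarrow{p}0 .
$$

Let $\mathbb S_T$ be the set of pairs with $\boldsymbol\theta\in\mathbb M$, $\boldsymbol\Sigma$ separable and $\mathrm L(\boldsymbol\theta,\boldsymbol\Sigma)\le\mathrm L(\boldsymbol\theta^*,\boldsymbol\Sigma^*)$. Every term on the right of (8) is nonnegative, so throughout $\mathbb S_T$,

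$$
\max_if(\mu_i)\le\varepsilon_T,\qquad \|\boldsymbol\Delta\|_{\mathrm F}^2\le\frac{\varepsilon_T\,\lambda_{\max}(\boldsymbol\Sigma)}{c_T\,\lambda_{\min}(\boldsymbol\Gamma)}. \tag{9}
$$

The set $\{f\le\varepsilon\}$ is a compact subinterval of $(0,\infty)$, and it shrinks to $\{1\}$ as $\varepsilon\downarrow0$. Both claims now follow.

*Existence.* By (9), the matrices $\boldsymbol\Sigma$, $\boldsymbol\Sigma^{-1}$ and $\boldsymbol\Delta$ are bounded on $\mathbb S_T$. On $\mathbb M$, a bound on $\boldsymbol\Delta$ bounds $\boldsymbol\theta$, because $\|\mathbf B_p\|_{\mathrm F}=\|\mathbf B_p\otimes\mathbf A_p\|_{\mathrm F}$ and $\mathbf K$ is invertible. A positive definite limit of separable matrices is separable: scale so that $\mathbf{tr}(\boldsymbol\Sigma_r)=1$ and take convergent subsequences of the factors. Thus $\mathbb S_T$ is compact and nonempty. The continuous function $\mathrm L$ attains its minimum there, and this minimum is global.

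*Consistency.* The estimator lies in $\mathbb S_T$, so (9) gives first $\widehat{\boldsymbol\Sigma}\xrightarrow{p}\boldsymbol\Sigma^*$ and then $\boldsymbol\Phi(\widehat{\boldsymbol\theta})\xrightarrow{p}\boldsymbol\Phi(\boldsymbol\theta^*)$. It remains to check that any sequence in $\mathbb M$ with $\boldsymbol\Delta\to\mathbf O$ converges to $\boldsymbol\theta^*$. Such a sequence is bounded, and each limit point satisfies $\boldsymbol\gamma_q=\boldsymbol\gamma_q^*$ and $\mathbf B_p\otimes\mathbf A_p=\mathbf B_p^*\otimes\mathbf A_p^*$. Comparing a nonzero block shows that $\mathbf A_p$ is a multiple of $\mathbf A_p^*$; this is automatic if $M=1$. The norm and trace conditions force $\mathbf A_p=\mathbf A_p^*$, and hence $\mathbf B_p=\mathbf B_p^*$. □

## C Proof of Theorem 4.2.2

*Proof.* We first check that $\mathbf H\succ\mathbf O$. Suppose that $\mathbf v^\top\mathbf H\mathbf v=0$, and let $\dot{\mathbf A}_p,\dot{\mathbf B}_p,\dot{\boldsymbol\gamma}_q$ be the matrices encoded by $\mathbf v$. By (5), $\mathbf J_*\mathbf v=\mathbf 0$ and $\boldsymbol\eta_p^\top\mathbf v=0$ for all $p$. Block by block, these equations say

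$$
\dot{\mathbf B}_p(i,j)\,\mathbf A_p^*+\mathbf B_p^*(i,j)\,\dot{\mathbf A}_p=\mathbf O,\qquad
\mathbf K\dot{\boldsymbol\gamma}_q=\mathbf O,\qquad
\langle\mathbf A_p^*,\dot{\mathbf A}_p\rangle=0 .
$$

Taking the inner product of the first equation with $\mathbf A_p^*$ gives $\dot{\mathbf B}_p=\mathbf O$. Then $\dot{\mathbf A}_p=\mathbf O$, by the first equation if $M\ge2$ and by the third if $M=1$. Also $\dot{\boldsymbol\gamma}_q=\mathbf O$, so $\mathbf v=\mathbf 0$.

Now put $\boldsymbol\delta=\widehat{\boldsymbol\theta}-\boldsymbol\theta^*$ and $\bar{\boldsymbol\theta}=(\widehat{\boldsymbol\theta}+\boldsymbol\theta^*)/2$. For a polynomial map of degree at most two, the increment between two points equals the derivative at their midpoint applied to their difference. Applying this to $\boldsymbol\Phi$ and to $\frac12\|\mathbf A_p\|_{\mathrm F}^2$ yields

$$
\mathbf{vec}\big(\boldsymbol\Phi(\widehat{\boldsymbol\theta})-\boldsymbol\Phi(\boldsymbol\theta^*)\big)=\mathbf J(\bar{\boldsymbol\theta})\boldsymbol\delta,
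\qquad
\boldsymbol\eta_p(\bar{\boldsymbol\theta})^\top\boldsymbol\delta=\tfrac12\big(\|\widehat{\mathbf A}_p\|_{\mathrm F}^2-\|\mathbf A_p^*\|_{\mathrm F}^2\big)=0 .
$$

The fitted residual is therefore exactly $\widehat{\mathbf r}_t=\mathbf e_t-(\mathbf w_t^\top\otimes\mathbf I_n)\mathbf J(\bar{\boldsymbol\theta})\boldsymbol\delta$.

With probability tending to one, $\widehat{\boldsymbol\theta}$ minimizes $\mathrm L(\cdot,\widehat{\boldsymbol\Sigma})$ over the whole Euclidean space, since normalizing does not change the loss. The gradient then vanishes:

$$
\mathbf J(\widehat{\boldsymbol\theta})^\top\,\frac1T\sum_t\mathbf w_t\otimes\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf r}_t=\lambda\widetilde{\mathbf K}\widehat{\boldsymbol\theta}.
$$

Substitute the expression for $\widehat{\mathbf r}_t$, add the zero vector $\sum_p\boldsymbol\eta_p(\bar{\boldsymbol\theta})\boldsymbol\eta_p(\bar{\boldsymbol\theta})^\top\boldsymbol\delta$, and multiply by $\sqrt T$. This gives the exact identity

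$$
\mathbf H_T\,\sqrt T\boldsymbol\delta=\mathbf J(\widehat{\boldsymbol\theta})^\top(\mathbf I\otimes\widehat{\boldsymbol\Sigma}^{-1})\,\mathbf s_T-\sqrt T\lambda\,\widetilde{\mathbf K}\widehat{\boldsymbol\theta}, \tag{10}
$$

where

$$
\mathbf H_T=\mathbf J(\widehat{\boldsymbol\theta})^\top\Big(\frac1T\sum_t\mathbf w_t\mathbf w_t^\top\otimes\widehat{\boldsymbol\Sigma}^{-1}\Big)\mathbf J(\bar{\boldsymbol\theta})+\sum_p\boldsymbol\eta_p(\bar{\boldsymbol\theta})\boldsymbol\eta_p(\bar{\boldsymbol\theta})^\top .
$$

By (3) and Proposition 4.2.1, $\mathbf H_T\xrightarrow{p}\mathbf H$. By (4), Proposition 4.2.1 and $\sqrt T\lambda\to0$, the right side of (10) converges in law to a centered normal vector with covariance

$$
\mathbf J_*^\top(\mathbf I\otimes\boldsymbol\Sigma^{*-1})(\boldsymbol\Gamma\otimes\boldsymbol\Sigma^*)(\mathbf I\otimes\boldsymbol\Sigma^{*-1})\mathbf J_*=\mathbf V .
$$

Since $\mathbf H$ is invertible, Slutsky's theorem gives (6). □

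## D Additional Details on the Covariance Formula

This appendix supports Remark 4.2.3 and is not used in the proof.

Let $\mathbf v_p$ be the direction with $\dot{\mathbf A}_p=\mathbf A_p^*$, $\dot{\mathbf B}_p=-\mathbf B_p^*$ and all other blocks zero. Then $\mathbf J_*\mathbf v_p=\mathbf 0$, so $\mathbf V$ annihilates the $P$ independent vectors $\mathbf v_p$. Also, $\boldsymbol\eta_{p'}^\top\mathbf v_p$ is $1$ if $p'=p$ and $0$ otherwise. It follows that $\mathbf H_{\mathrm o}\mathbf v_p=\boldsymbol\eta$ for every $p$. When $P\ge2$ we get $\mathbf H_{\mathrm o}(\mathbf v_1-\mathbf v_2)=\mathbf 0$, so $\mathbf H_{\mathrm o}$ is singular.

For $c>0$, put $\mathbf G_c=(\mathbf V+c\sum_p\boldsymbol\eta_p\boldsymbol\eta_p^\top)^{-1}$. This inverse exists because $\mathbf H\succ\mathbf O$, and $\mathbf G_1=\mathbf H^{-1}$. The relations above give $\mathbf G_c\boldsymbol\eta_p=\mathbf v_p/c$, and hence

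$$
\mathbf G_c\mathbf V=\mathbf I-\sum_p\mathbf v_p\boldsymbol\eta_p^\top .
$$

Neither this matrix nor its transpose $\mathbf V\mathbf G_c$ depends on $c$. Therefore

$$
\mathbf G_c\mathbf V\mathbf G_c=\mathbf G_1\mathbf V\mathbf G_c=\mathbf H^{-1}\mathbf V\mathbf H^{-1}.
$$

Taking $c=P$, we also find

$$
\mathbf H_{\mathrm o}\mathbf G_P\mathbf H_{\mathrm o}
=\mathbf H_{\mathrm o}\Big(\mathbf I-\sum_p\mathbf v_p\boldsymbol\eta_p^\top+\frac1P\sum_p\mathbf v_p\boldsymbol\eta^\top\Big)
=\mathbf H_{\mathrm o}-\boldsymbol\eta\boldsymbol\eta^\top+\boldsymbol\eta\boldsymbol\eta^\top=\mathbf H_{\mathrm o}.
$$

Thus $\mathbf G_P$ is a generalized inverse of $\mathbf H_{\mathrm o}$. With this reading of the inverse, the formula printed in Sun et al. [2023] is exactly the covariance in (6).
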